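# The Most Difficult Repeated Coordination Games with $n$ Players and at Most $n^{1-\varepsilon}$ Choices, for Large $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated win-lose coordination games (WLC-games) in which the players have no common names for their roles or choices. Kuusisto and Rönnholm found the greatest optimal expected coordination time of two-player games as a function of game size, and left the $n$-player case open. We determine this value exactly for $n$-player games with at most $m$ choices per player, whenever $2\le m\le n^{1-\varepsilon}$ and $n$ is sufficiently large in terms of $\varepsilon>0$. It equals the expected maximum of $\lfloor n/2\rfloor$ independent geometric variables with parameter $\frac12$, and so does not depend on $m$.

For even $n$ in this range the most difficult game is unique: it consists of $n/2$ two-choice matching games played side by side. We also give an upper bound valid for every number of players and every size $m\ge2$, and show that the exact formula fails for some games of quasi-polynomial size.

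## 1 Introduction

In a win-lose coordination game, the players choose simultaneously and either all win or all lose. In the repeated game they observe each other's choices and try again until they win. They may agree on a protocol, but it cannot refer to names of players or choices. The quantity to be minimized is the *expected coordination time* (ECT).

The basic example is the choice matching game $\mathsf{CM}_m^n$, where $n$ players must pick the same one of $m$ indistinguishable items. The case $n=m=2$ is the "pavement tango" of two pedestrians trying to pass each other. Now imagine $N$ such pairs on one street, which is clear only when every pair has got through. We call this $2N$-player game the *parallel tango* $\mathsf{PT}_N$. Its optimal ECT is
$$M(N)=\sum_{s=0}^{\infty}\Bigl(1-(1-2^{-s})^N\Bigr)=\log N+O(1).$$
All logarithms are in base 2.

The *size* of a game is the largest number of choices of any player. Kuusisto and Rönnholm [10] determined the greatest optimal ECT among two-player games of each size $m$. It is $3-\frac2m$ for $m\notin\{3,5\}$, and for $m\ne3$ it is attained only by $\mathsf{CM}^2_m$. They left the corresponding question for $n$ players open.

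**Our contributions.** We answer that question exactly in a wide range of parameters.

**Theorem.** *For every $\varepsilon>0$ there is $n_0$ such that the following holds whenever $n\ge n_0$ and $2\le m\le n^{1-\varepsilon}$. The greatest optimal ECT among $n$-player WLC-games of size at most $m$ is exactly $M(\lfloor n/2\rfloor)$. If $n$ is even, then $\mathsf{PT}_{n/2}$ is, up to renaming, the only such game attaining this value.*

Thus two features of the two-player case disappear in this range. Allowing more choices does not make the worst case any harder, and choice matching games are no longer the most difficult ones.

We add two complementary results. For all $n$ and all $m\ge2$, a simple protocol has ECT at most $\log(n(m-1))+3$ (Proposition 4.4). Also, the theorem needs some restriction on size: its formula fails at $m=n^{3\log n}$ when $n$ is a large power of two (Proposition 6.3).

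**Related work.** The study of optimal learning without a common language goes back to Crawford and Haller [3]. WLC-games and structural protocols are developed in [5], and guaranteed coordination in repeated WLC-games is studied in [6]. The closest work is [10], whose model we use. Letting anonymous agents generate random names is a standard device in distributed computing; see [7]. Waiting until $n$ such names are distinct takes about $2\log n$ rounds at one bit per round, which is twice the time available to us.

We use the Isolation Lemma of Mulmuley, Vazirani and Vazirani [11], in a version for linear forms due to Klivans and Spielman [8]. Faber and Harris [4] recently showed that the extremal family for isolation is the family of singletons, which differs from the extremal game found here.

**Techniques used.** Players with three or more choices produce randomness fast enough to settle their part of a winning profile early. The other players are divided into minimal blocks of imprimitivity of an automorphism group. For blocks of three or more players, we rearrange a winning profile so that the remaining symmetries fix it. This uses a theorem on random subsets in primitive groups [1, 2], and the commutator argument familiar from Scott's lemma on subdirect products [12]. Only blocks of two players then remain. We show that every deviation from the parallel tango saves more time than the corresponding error terms cost, which makes the bound exact.

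## 2 Preliminaries

**Definition 2.1.** A **WLC-game** consists of pairwise disjoint finite nonempty **choice sets** $C_1,\dots,C_n$ and a nonempty set $W\subseteq C_1\times\dots\times C_n$ of **winning profiles**. Its **size** is $\max_i|C_i|$. A player is **binary** if it has exactly two choices, and a game is binary if all its players are.

We denote a game by its set $W$. In [10] every choice must occur in a winning profile. Our examples satisfy this requirement, and our upper bounds do not need it.

For a set $I$ of players, the **projection** $W_I$ consists of the restrictions of winning profiles to $I$. The **link** of $v\in W_I$ is the game $\{w:(v,w)\in W\}$ of the remaining players. Both operations leave the choice sets of the retained players unchanged.

We use two known tools.

**Lemma 2.2** (Isolation; cf. [8, 11]). *Let $\mathcal F\subseteq\{0,\dots,Q-1\}^I$ be nonempty. Let the weights $r_i$, $i\in I$, be independent, with $r_i$ uniform on a set of $R_i$ real numbers. The probability that $\sum_i r_iy_i$ has more than one minimizer $y\in\mathcal F$ is at most $\sum_i Q/R_i$.*

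*Proof.* Fix all weights except $r_i$. The minimum is a concave piecewise linear function of $r_i$ with at most $Q$ pieces. Two minimizers can differ in coordinate $i$ only if $r_i$ is a breakpoint. ∎

**Theorem 2.3** (Cameron [2]; see also [1, Lemma 2.1]). *For all sufficiently large $b$ and every primitive permutation group of degree $b$ other than $\mathrm{Alt}(b)$ and $\mathrm{Sym}(b)$, a uniformly random subset has a nontrivial setwise stabilizer with probability at most $\frac18$.*

The cited results show that this probability tends to zero. The proof in [1] uses the classification of finite simple groups.

A **geometric** variable $g$ takes values in $\{1,2,\dots\}$ and satisfies $\Pr(g>s)=2^{-s}$. Thus $M(x)$ is the expected maximum of $x$ independent geometric variables. Put $\mu(0)=1$ and $\mu(x)=M(x)$ for $x\ge1$.

**Lemma 2.4.** *Let $g_1,\dots,g_x$ be independent geometric variables, where $x\ge1$.*

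(a) $\mu(x)-\mu(x-1)\ge 1/x$.

(b) *Let $1\le j\le x$. Let $S$ be the second largest of $g_1,\dots,g_j$, counted with multiplicity, and let $F$ be the largest of $g_{j+1},\dots,g_x$. Put $S=0$ if $j=1$ and $F=0$ if $j=x$. Then*
$$\mathbb E\max(F,S+1)\le\mu(x)-\frac1{2x^2}.$$

*Proof.* (a) For $x=1$ both sides are 1. For $x\geq 2$, let $g=\max_{i<x}g_i$. By memorylessness and symmetry, the difference is $2\Pr(g_x>g)=\Pr(g_x\ge g)\ge1/x$.

(b) For $j=1$ the left side is $\mu(x-1)$, so (a) applies. Let $j\ge2$, and put $D=\max_i g_i-\max(F,S+1)$. If $F>S$, then $D\ge0$.

Now condition on values $F\le S$ and on the number $r\ge2$ of indices $i\le j$ with $g_i\ge S$. One of these variables exceeds $S$ with probability $r/(r+1)\ge\frac23$, and its mean excess is then 2. So $D$ has conditional mean at least $\frac23\cdot2-1=\frac13$. By symmetry, $\Pr(F\le S)\ge1/\binom x2$. Hence $\mathbb ED\ge 2/(3x^2)$. ∎

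## 3 Repeated Games and Structural Protocols

**Definition 3.1.** A **stage** is a game together with the sequence of profiles played so far. A **renaming** between two stages is a bijection of their choices that maps choice sets onto choice sets, the winning profiles onto the winning profiles, and the profile of each round to the profile of the same round. It may permute the players. An **automorphism** is a renaming of a stage to itself.

**Definition 3.2.** A **protocol** assigns to each player, in each stage, a probability distribution on its choices. The players sample from these independently. A protocol is **structural** if the probabilities are preserved by all renamings. The **optimal ECT** of a game is the infimum, over structural protocols, of the expected number of rounds up to and including the first win.

For upper bounds, we let the play continue formally after accidental wins, and estimate the time of some designated win. In stages for which we give no instruction, the players choose uniformly.

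**Remark 3.3** (Selection). Suppose that each finite structure in some class has a set of *candidates*, such as profiles or partitions of the players, and that isomorphisms preserve candidates. If some candidate is fixed by all automorphisms of the structure, we can **select** one as follows. Choose such a candidate for one representative of the isomorphism class, and transport it to the other members. The result does not depend on the isomorphism used. Structural protocols may therefore refer to selected objects. A selected object depends only on the structure from which it is selected.

Every instruction below is stated in terms of the game, the history and selected objects. Hence all our protocols are structural.

## 4 Two Protocols for Many Players

**Definition 4.1.** The **parallel tango** $\mathsf{PT}_N$ has $N$ disjoint pairs of binary players. A pair with choice sets $\{a,b\}$ and $\{a',b'\}$ **matches** by playing $(a,a')$ or $(b,b')$. A profile wins if every pair matches. A **dummy** is an additional player whose choice does not affect winning.

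**Proposition 4.2.** *For $N\ge1$, the optimal ECT of $\mathsf{PT}_N$ is $M(N)$, with or without dummies.*

*Proof.* If each pair plays uniformly until it matches and then repeats its choices, the ECT is $M(N)$.

Conversely, consider any structural protocol and a pair that has never matched. It has played only $(a,b')$ and $(b,a')$. So the map $a\leftrightarrow b'$, $b\leftrightarrow a'$, fixing all other choices, is an automorphism of the stage. Hence $a$ and $b'$ have the same probability $q$, and the pair matches with probability $2q(1-q)\le\frac12$.

Given the past, different pairs act independently. Their first matching times can thus be coupled to dominate $N$ independent geometric variables. A win cannot precede any of these times. ∎

Our second protocol applies to all games.

**Definition 4.3.** The **nearest profile protocol** (NP) maintains a **target set** $Z$, initially $W$. The **options** of player $i$ form the set $A_i=\{w_i:w\in Z\}$. In each round, every player picks one of its options uniformly. Then $Z$ is replaced by the set of those of its members that agree with the played profile in the greatest number of coordinates.

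**Proposition 4.4.** *Suppose a player has $q\ge2$ options before a round of NP and $q'$ options after it. Then*
$$\mathbb E[q'-1]\le\frac q4,\qquad \mathbb E\bigl[q'\,\mathbf 1_{q'>1}\bigr]\le\frac{(q+1)^2}{4q}.\tag{1}$$
*In every $n$-player game of size at most $m$, where $m\ge2$, the ECT with NP is at most $\log(n(m-1))+3$.*

*Proof.* Call the player $i$, and fix the picks of the others. Give each $c\in A_i$ a score: the greatest number of agreements with those picks among profiles $w\in Z$ with $w_i=c$. Let $S$ be the set of options with the top score, and let $a=|S|$.

If $i$ picks $c\in S$, its only new option is $c$. If it picks $c\notin S$, its new options lie in $S\cup\{c\}$. The two expectations are therefore at most $(1-a/q)a$ and $(1-a/q)(a+1)$. This gives (1).

Since $q/4\le(q-1)/2$, the expectation of $\sum_i(|A_i|-1)$ at least halves in each round. Put $y=n(m-1)$. After $s$ rounds, $\Pr(|Z|>1)\le y2^{-s}$. Once $|Z|=1$, the next round wins. So the ECT is at most $1+\sum_{s\ge0}\min(1,y2^{-s})\le\log y+3$. ∎

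## 5 Optimizing Expected Coordination Times in Binary Games

In this section $n$ is sufficiently large, $N=\lfloor n/2\rfloor$, and $W$ is a binary game with *at most* $n$ players, possibly none. All asymptotic estimates are uniform in $W$.

Let $\Gamma$ be the automorphism group of $W$. In each $\Gamma$-orbit of at least two players, take a minimal block of imprimitivity with at least two members (possibly the whole orbit), together with its translates. Let each player fixed by $\Gamma$ form a singleton. This gives a $\Gamma$-invariant partition of the players into **blocks**, and the stabilizer of each block acts primitively on it. We select one such partition.

Blocks of size two are called **pairs**. Let $p$ be the number of pairs, let $U$ be the set of the remaining players, and let $u=|U|$. Put
$$\lambda=\begin{cases}\log^2n&\text{if }u\le n/\log^2n,\\ \sqrt{\log n}&\text{otherwise,}\end{cases}\qquad t=\lfloor\log(n/\lambda)\rfloor,\qquad K=2^t,\qquad L=K/2.$$
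In both cases
$$\frac n{2\log^2n}<K\le\frac n{\sqrt{\log n}}\qquad\text{and}\qquad \frac uL\le4\sqrt{\log n}.\tag{2}$$

All players choose uniformly in the first $t$ rounds. The **signature** of a player is the binary word recording in which of the rounds $2,\dots,t$ it deviates from its first choice. Signatures are uniform on $L$ values, and independent of each other and of the first choices.

### 5.1 The unpaired players

Let $H\le\Gamma$ consist of the automorphisms that preserve the history of the players in $U$. Equivalently, on $U$ they preserve signatures and map first choices to first choices. If an element of $H$ fixes a player in $U$, it fixes both choices of that player.

**Lemma 5.1.** *With probability at least $1-un^{-3/2}$, some member of $W_U$ is fixed by $H$.*

*Proof.* Let $\Gamma_0\trianglelefteq\Gamma$ be the subgroup stabilizing every block in $U$. We use the following observation twice.

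> (∗) Let $\varphi$ be a homomorphism on $\Gamma_0$, and let $\Lambda_1,\dots,\Lambda_r$ be normal subgroups of $\Gamma_0$ whose images all contain a group $R$. Then $\varphi(\bigcap_j\Lambda_j)$ contains the $r$th term of the lower central series of $R$.

This holds because $[\Lambda_1,\dots,\Lambda_r]\le\bigcap_j\Lambda_j$. For $R=\mathrm{Sym}(3)$ the term contains $\mathrm{Alt}(3)$. For $R=\mathrm{Alt}(b)$ with $b\ge5$ it equals $R$.

We start with any $w\in W$ and move it by elements of $\Gamma_0$ until $H$ fixes its restriction to $U$. Along the way we exclude some unlikely events.

*Step 1: separating the blocks.* Two given blocks of size at least three have the same multiset of signatures with probability at most $6/L^3$. To see this, expose all their signatures except three in one block. Excluding an event of probability at most $6u^2/L^3$, we thus have $H\le\Gamma_0$.

*Step 2: small blocks.* Call a block $B$ **small** if $3\le|B|\le n^{1/10}$. A **collision** consists of two players in the same block with equal signatures. A small block $B$ has two or more collisions with probability at most $|B|^4/L^2$. Exclude these events.

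A **swap** of $B$ is an involution of the choices in $B$ that exchanges the choice sets of two players and fixes all other choices. Now $H$ acts on the choices of each small block either trivially or as the group generated by one swap. That swap is determined by the collision and the first choices.

Call a swap $\sigma$ of $B$ **admissible** if it is induced by $\Gamma_0$ and, for each other small block $B'$, it is induced by an element of $\Gamma_0$ fixing all choices in $B'$. For each swap that is induced by $\Gamma_0$ but not admissible, fix a block $B'$ witnessing this. Then $H$ can induce that swap only if its two players collide and $B'$ also has a collision. Given the first choices, this has probability at most $n^{1/5}/L^2$, and there are fewer than $|B|^2$ relevant swaps. Exclude these events too. The total probability excluded in this step is at most $2un^{3/10}/L^2$.

Suppose now that $H$ induces a swap $\sigma$ of players $i,j\in B$. Then $\sigma$ is admissible, and so are its conjugates under the stabilizer of $B$ in $\Gamma$. Some conjugate $\tau$ moves exactly one of $i,j$, since otherwise $\{i,j\}$ would be a block of imprimitivity in $B$. Identify the three choice sets involved by means of $\sigma$ and $\tau$. Then $\langle\sigma,\tau\rangle$ is $\mathrm{Sym}(3)$, acting by permuting three binary coordinates.

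Apply (∗) to $\Gamma_0$ and the kernels of its actions on the choices of the other small blocks. It follows that each rotation of the three coordinates is induced by an element of $\Gamma_0$ fixing all choices in the other small blocks. Two of the three coordinates of $w$ are equal, so some rotation puts equal values at $i$ and $j$. Doing this for each small block in turn, we make $w$ fixed by $H$ on all small blocks.

*Step 3: large blocks on which $H$ is trivial.* Let $B$ be a block with $|B|>n^{1/10}$. Suppose its stabilizer in $\Gamma$ does not induce $\mathrm{Alt}(B)$ or $\mathrm{Sym}(B)$. The signatures define $t-1$ independent uniform subsets of $B$, all preserved by $H$. By Theorem 2.3, $H$ fixes every player of $B$, except with probability at most $8^{-(t-1)}=L^{-3}$.

Otherwise, by normality, the group induced by $\Gamma_0$ on the players of $B$ is trivial or contains $\mathrm{Alt}(B)$. In the first case there is nothing to do. In the second we call $B$ **giant**.

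Call two giant blocks **linked** if the actions of $\Gamma_0$ on their players have the same kernel. Linked blocks have the same size $b$. Their actions are equivalent, because for $b>6$ all automorphisms of $\mathrm{Alt}(b)$ and $\mathrm{Sym}(b)$ come from $\mathrm{Sym}(b)$. So an equivalence class of $\ell$ linked blocks splits into $b$ **columns**, which are permuted by $\Gamma_0$ and contain one player from each block.

The signature of a column is the tuple of signatures of its players. If $\ell\ge3$, the columns have distinct signatures except with probability at most $b^2/L^3$. Then $H$ fixes all players in the class.

*Step 4: classes of one or two giant blocks.* Fix a class with $\ell\le2$. Let $\Lambda\trianglelefteq\Gamma_0$ be the subgroup fixing all choices in the small blocks and in the giant blocks outside this class. We claim that $\Lambda$ induces at least $\mathrm{Alt}(b)$ on the columns.

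By (∗), it suffices to prove this for the subgroup $\Lambda_{B'}$ fixing the choices of one such block $B'$. If it fails, then $\Lambda_{B'}$ acts trivially on the columns, by normality. The subgroup fixing the *players* of $B'$ is a 2-group modulo $\Lambda_{B'}$. It therefore induces a normal 2-subgroup on the columns, which must be trivial. Hence the group induced on the columns is a quotient of the group induced on the players of $B'$. For small $B'$ this is impossible by comparing orders. For giant $B'$ it forces $B'$ into our class, because proper quotients of these alternating and symmetric groups have order at most two. The claim follows.

Call a triple of columns **good** if some element of $\Lambda$

- permutes these three columns cyclically,
- fixes all choices in the other columns, and
- maps first choices to first choices throughout the class.

For each triple, fix $g\in\Lambda$ inducing a 3-cycle on it and fixing the other columns. An element of $\Gamma_0$ that fixes a column has order at most two on its choices. So, on the choices of the class, $g^4$ has order three and satisfies the first two conditions. Given the first choices in one of the three columns, it satisfies the last condition with probability $4^{-\ell}\ge1/16$.

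Every column lies in $\lfloor(b-1)/2\rfloor$ triples that are otherwise disjoint. By the Chernoff bound, except with probability $n^{-\omega(1)}$, every connected component of the hypergraph of good triples has at least $b/50$ columns. The components are independent of the signatures, and $H$ permutes them. As in Step 1, $H$ stabilizes each of them except with probability $O(L^{-3})$.

Let the **type** of a column be the vector in $\{0,1\}^\ell$ recording where $w$ differs from the first choices. The elements witnessing good triples permute the types as they permute the columns. A transitive group generated by 3-cycles is alternating, and every component has two columns of equal type. We can therefore rearrange the types within each component arbitrarily. It suffices to do so in such a way that columns with equal signatures in the same component receive equal types.

Consider a component with $d\ge n^{1/10}/50$ columns, and group its columns by signature. Put $y=\lceil\log^2n\rceil$. By (2), $d/L\le4\sqrt{\log n}$. So some group has at least $y$ columns with probability at most $L^2(4e\sqrt{\log n}/y)^y=n^{-\omega(1)}$.

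The expected number of singleton groups is at least $d(1-1/L)^d\ge dn^{-o(1)}$. Changing one column signature changes this number by at most two. By the bounded differences inequality [9], there are at least $4y$ singletons except with probability $n^{-\omega(1)}$.

Regard the at most four types as bins, with capacities equal to their multiplicities in the component. Place the non-singleton groups into bins one at a time. The total free capacity is always at least $4y$, so some bin has room for the next group. Fill the remaining places with the singletons. This is the required rearrangement. It uses only elements of $\Lambda$, so it does not disturb the small blocks or the other classes.

After all classes are treated, $H$ fixes $w$ on $U$. The excluded events have total probability at most $un^{-17/10+o(1)}\le un^{-3/2}$. ∎

### 5.2 The paired players

Let $Y$ be any binary game on the $p$ pairs. To **flip** a pair is to change the choices of both its players. The four profiles of a pair fall into two classes under flipping, called **parities**.

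A pair is **detached** if all members of $Y$ have the same parity on it and $Y$ is closed under flipping it. Let $f$ be the number of pairs that are not detached. If $f=0$, then $Y$ is a renaming of $\mathsf{PT}_p$.

For independent geometric variables $g_i$ and $X\sim\mathrm{Bin}(p,1/K)$, memorylessness gives
$$\Phi(p):=\mathbb E\max(t+1,g_1,\dots,g_p)=t+\mathbb E\mu(X).$$

**Lemma 5.2.** *After $t$ uniform rounds, the play of $Y$ can be continued, invariantly under renamings that preserve the pairing, so that it wins in a round $T>t$ with*
$$\mathbb ET\le\Phi(p)-fn^{-3/2}.$$

*Proof.* Call a pair **stuck** if its first $t$ profiles all have the same parity, that is, if its two signatures are equal. Call it **wrong for** $w\in Y$ if it has never played the parity that $w$ has on it. For fixed $w$, the pairs are wrong independently, each with probability $1/K$.

Let $x(w)$ be the number of pairs wrong for $w$. The **cost** of $w$ is $x(w)-\frac12$ if flipping some pair that is wrong for $w$ takes $w$ out of $Y$. Otherwise the cost is $x(w)$.

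*Choosing a target.* Label the profiles of each non-detached pair as follows. Let $a,b\in\{0,1\}$ indicate whether its two players deviate from their first choices. If the pair is stuck, the label is $a+b$. Otherwise order the players lexicographically by signature and use $2a+b$. A label determines the profile, with one exception: label 1 of a stuck pair determines only the parity, and says that the pair is wrong.

The weight of a pair is the position of its multiset of signatures in a fixed list of all such multisets. Among the label vectors of minimum-cost profiles, minimize the weighted sum of labels. Declare **failure** if the minimizing vector is not unique, or if two stuck non-detached pairs have the same signature. On failure, start NP in $Y$.

Condition on the first choices, the set of stuck pairs, and the order of the signatures within each other pair. This determines all costs and labels. The weights remain independent and uniform, on $L$ values for stuck pairs and $\binom L2$ values for the others. A pair is stuck with probability $1/L$. By Lemma 2.2, the probability of failure is
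$$\delta\le f\left(\frac4{L^2}+\frac4{\binom L2}\right)+\frac{f^2}{L^3}\le fn^{-2+o(1)}.\tag{3}$$

*Reaching the target.* Suppose there is no failure. Let $Y^*$ consist of all members of $Y$ with the minimizing label vector. It contains a minimum-cost profile $w^*$. All its members have the same parities, and hence the same $x^*=x(w^*)$ wrong pairs.

Call a wrong pair **free** if $Y^*$ is closed under flipping it, and **tied** otherwise. The pairs now act as follows.

- A pair that is not wrong plays the profile given by its label. If it is detached, it instead repeats the first profile of the required parity that it has played.
- A free pair plays uniformly until it obtains the required parity, and then repeats that profile.
- The tied pairs play uniformly until all but at most one of them have obtained the required parity at least once. From the next round on they repeat a member of the projection of $Y^*$ to the tied pairs, selected from that projection, its pairing and its history.

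The last selection is possible because this structure has no nontrivial automorphism. Indeed, different tied pairs have different signatures, so each pair is stabilized. On a pair that has played both parities, the history distinguishes all four choices. On the remaining pair, if there is one, the only nontrivial map preserving the history exchanges the two profiles of the required parity. This does not preserve the projection, since the pair is tied.

The set $Y^*$ is closed under flipping free and detached pairs, so the three instructions together produce a member of $Y^*$. Without tied pairs, the expected remaining time is $\mu(x^*)$. With tied pairs, it is at most $\mu(x^*)-1/(2(x^*)^2)$ by Lemma 2.4(b).

*The saving.* For the analysis, fix $w_0\in Y$ and put $X=x(w_0)\sim\mathrm{Bin}(p,1/K)$. The cost of $w^*$ is at most $X$, so $x^*\le X$. If $f=0$ there is no failure, and we are done. Assume $f\ge1$.

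Let $\mathcal G$ be the event that some profile has cost at most $X-\frac12$. If $\mathcal G$ holds and there is no failure, then either $x^*<X$, or $x^*=X$ and some pair is tied. In both cases Lemma 2.4 bounds the expected remaining time by $\mu(X)-1/(2X^2)$. We claim that
$$\Pr(\mathcal G)\ge\frac f{20n}.\tag{4}$$

Suppose first that some $w_1\in Y$ differs from $w_0$ in parity on $d\ge K/10$ pairs. The number of stuck pairs among these is odd with probability
$$\tfrac12\bigl(1-(1-4/K)^d\bigr)\ge\tfrac12(1-e^{-2/5}).$$
Each such stuck pair is wrong for exactly one of $w_0,w_1$, with equal chances. Hence $x(w_1)<X$ with probability at least $\frac14(1-e^{-2/5})>\frac1{20}$.

Suppose next that no such $w_1$ exists. For each non-detached pair $e$, fix $w^e\in Y$ that differs from $w_0$ in parity on $e$, or that leaves $Y$ when $e$ is flipped. Some non-detached pair is wrong for $w_0$ with probability at least $1-(1-1/n)^f\ge f/(2n)$.

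Condition on $e$ being the first such pair in a fixed order. The probability that some pair is wrong for $w^e$ but not for $w_0$ is at most $(K/10)/(K-1)\le\frac15$. If there is no such pair, then $w^e$ has cost at most $X-\frac12$. This proves (4).

Finally, $\mathbb EX\le\log^2n$ by (2), so $\Pr(X>\log^3n)=n^{-\omega(1)}$. Using Proposition 4.4 on failure, we obtain
$$\mathbb ET\le\Phi(p)-\frac{\Pr(\mathcal G)-\delta-n^{-\omega(1)}}{2\log^6n}+\delta(\log n+3).$$
By (3) and (4), this is at most $\Phi(p)-fn^{-3/2}$. ∎

### 5.3 Combining the two parts

**Proposition 5.3.** *There is a structural protocol for $W$ that plays uniformly for $t$ rounds and wins in a round $T>t$, such that:*

(a) *if $p<N$, then $\mathbb ET\le M(N)-\dfrac{N-p}{2n}$;*

(b) *if $W$ has exactly $2N$ players and is not a renaming of $\mathsf{PT}_N$, then $\mathbb ET<M(N)$.*

*Proof.* If after round $t$ no member of $W_U$ is fixed by $H$, start NP. Otherwise select such a member $v$ from the structure consisting of $W$, its blocks and the history of $U$. The players in $U$ repeat $v$ from then on. The link $Y$ of $v$ is independent of the history of the pairs, so they can apply Lemma 5.2 to it. Thus
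$$\mathbb ET\le\Phi(p)+un^{-3/2}(\log n+3).$$

For $j<N$ and $X\sim\mathrm{Bin}(j,1/K)$, Lemma 2.4(a) and Jensen's inequality give
$$\Phi(j+1)-\Phi(j)\ge\frac1K\,\mathbb E\frac1{X+1}\ge\frac1{j+K}\ge\frac1n.$$
Also $\Phi(N)\le M(N)+(t+1)(1-1/K)^N\le M(N)+\eta$, where $\eta=(t+1)e^{-\lambda/3}$. Therefore
$$\mathbb ET\le M(N)-\frac{N-p}n+\eta+un^{-3/2}(\log n+3).$$

For (a), note that $u\le n-2p\le3(N-p)$, so the last term is $o((N-p)/n)$. The same holds for $\eta$. If $\lambda=\log^2n$, then $\eta=n^{-\omega(1)}$. Otherwise $\eta=o(1/\log^2n)$, while $(N-p)/n\ge u/(3n)>1/(3\log^2n)$.

For (b), we may assume $p=N$, by (a). Then $u=0$, $Y=W$ and $f\ge1$. Lemma 5.2 gives $\mathbb ET\le M(N)+n^{-\omega(1)}-n^{-3/2}<M(N)$. ∎

## 6 The Most Difficult $n$-Player WLC-Games

It remains to show that the non-binary players can settle their choices before the binary players need to know them.

**Lemma 6.1.** *Let $0<\varepsilon\le\frac12$ and let $n$ be sufficiently large in terms of $\varepsilon$. Consider a game of size at most $n^{1-\varepsilon}$ with $k\le n$ players, none of them binary. There is a structural protocol under which, after $t_1=\lfloor(1-\varepsilon/10)\log n\rfloor$ rounds, a winning profile can be selected with probability at least $1-2kn^{-1-\varepsilon/4}$.*

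*Proof.* Fix an integer $Q$ with $(1+1/Q)^2\le2^{\varepsilon/4}$ and $\log Q\ge16/\varepsilon$. Call a player **big** if it has more than $Q$ choices. Players with one choice can be ignored.

The big players follow NP in their projection for $r=\lceil(1-\varepsilon/4)\log n\rceil$ rounds. By (1), each round multiplies the expectation of $|A_i|\mathbf 1_{|A_i|>Q}$ by at most $2^{-2+\varepsilon/4}$. So a given big player still has more than $Q$ options with probability at most
$$n^{1-\varepsilon-(2-\varepsilon/4)(1-\varepsilon/4)}\le n^{-1-\varepsilon/4}.$$

Suppose that none does. In the next $Q$ rounds, each big player lists $Q$ distinct choices: first its options in random order, and then random further choices. Each player with between 3 and $Q$ choices lists all of them in random order at the start of the play.

After finishing its list, every player chooses uniformly from that list up to round $t_1$. The resulting sequence of list positions, read as an integer, is its weight. A big player has at least $(\varepsilon/8)\log n$ rounds for this, giving at least $n^2$ equally likely weights. The others have at least $0.9\log n$ rounds, giving at least $3^{0.9\log n}\ge n^{4/3}$ weights.

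Consider the winning profiles whose restriction to the big players lies in the final target set of NP. They form a nonempty set and use only listed choices. Encode them by their vectors of list positions. The weights are independent of each other and of this family of vectors. By Lemma 2.2, the family has a unique minimizer except with probability at most $kQn^{-4/3}\le kn^{-1-\varepsilon/4}$. The corresponding profile is fixed by all automorphisms of the stage. ∎

We can now prove the main result.

**Theorem 6.2.** *For every $\varepsilon>0$ there is $n_0$ such that, for $n\ge n_0$ and $2\le m\le n^{1-\varepsilon}$, the greatest optimal ECT among $n$-player WLC-games of size at most $m$ is*
$$\sum_{s=0}^\infty\Bigl(1-(1-2^{-s})^{\lfloor n/2\rfloor}\Bigr).$$
*For even $n$ it is attained only by renamings of $\mathsf{PT}_{n/2}$. For odd $n$ it is attained by $\mathsf{PT}_{(n-1)/2}$ with one dummy.*

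*Proof.* We may assume $\varepsilon\le\frac12$. Put $N=\lfloor n/2\rfloor$. By Proposition 4.2, the stated games have optimal ECT $M(N)$. Let $W$ be any game in the class, let $V$ be its set of non-binary players, and let $k=|V|$.

*Case 1: $k\ge2$, or $k=1$ and $n$ is even.* For $t_1$ rounds, the players in $V$ apply Lemma 6.1 to $W_V$, while the binary players choose uniformly. If no profile can be selected, everybody starts NP, and the total expected time is at most $3\log n+3$.

Otherwise the players in $V$ repeat the selected profile $v$. Its link is independent of the history of the binary players. The value of $t$ for this link is at least $t_1$, by (2). So the binary players can continue with the protocol of Proposition 5.3.

The link has fewer than $2N$ players. Hence $p<N$ and $k\le n-2p\le3(N-p)$. The ECT is thus at most
$$M(N)-\frac k{6n}+2kn^{-1-\varepsilon/4}(3\log n+3)<M(N).$$

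*Case 2: $k=0$, and either $n$ is even or $p<N$.* By Proposition 5.3, the optimal ECT is less than $M(N)$ unless $W$ is a renaming of $\mathsf{PT}_N$.

*Case 3: $n$ is odd, and either $k=1$, or $k=0$ and $p=N$.* Let $z$ be the unique non-binary player or the unique unpaired player, respectively. It is fixed by all automorphisms. Let $z$ pick uniformly among its choices that occur in winning profiles, and repeat that choice forever. The others play uniformly in the first round.

The link of the choice of $z$ is a binary game with $2N$ players, independent of their first choices. If it is a renaming of $\mathsf{PT}_N$, they continue as in Proposition 4.2. Otherwise they continue as in Proposition 5.3(b). In both situations the ECT is at most $M(N)$. ∎

The proof gives strict inequality for $\mathsf{CM}_m^n$ for odd $n$ as well, since no player of that game is fixed by all automorphisms.

Finally, we show that the size restriction cannot be removed.

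**Proposition 6.3.** *For $n=2^d\to\infty$ there are $n$-player games of size $n^{3\log n}$ whose optimal ECT is at least $M(n/2)+\frac14-o(1)$.*

*Proof.* Put the players at the leaves of a complete binary tree of depth $d$. A choice assigns a label from $\{1,\dots,n^3\}$ to each of the $d$ internal nodes above the player. A profile wins if the players agree on the label of every node. A **prefix** of a choice consists of one of these nodes together with the labels on the path from the root to it.

Fix a node $v$ and labels $\alpha$ on its proper ancestors. Permuting the label at $v$ in all choices that label $v$ and extend $\alpha$ is an automorphism of the game. So, under a structural protocol, a player gives equal probability to all prefixes at $v$ that extend $\alpha$ and have not yet been played. In the first $d$ rounds there are at least $n^3-nd$ of these.

If two players introduce a common new prefix in the same round, their shortest new prefixes coincide. Hence, except with probability at most $dn^2/(n^3-nd)$, every prefix played in the first $d$ rounds is introduced by just one player.

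Suppose this holds and the players win in round $T\le d$. Each internal node carries a prefix of the winning labelling. Walk down from the root, always entering the subtree that does not contain the player who introduced the current prefix. The introduction times strictly increase along this walk, so the prefix at the last internal node was introduced in round $d$ or later. The player at the final leaf did not introduce it, but plays it in round $T$. Thus $T>d$, a contradiction.

The optimal ECT is therefore at least $d+1-o(1)$. On the other hand, splitting the series for $M(2^{d-1})$ at $s=d-1$ gives $M(n/2)\le(d-1)+\frac34+1$ for $d\ge2$. ∎

## 7 Conclusion

For sufficiently large $n$ and $2\le m\le n^{1-\varepsilon}$, we have determined the exact greatest optimal ECT of $n$-player WLC-games of size at most $m$. For even $n$ in this range we have also identified the unique most difficult game.

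Two questions remain. We have not made $n_0$ explicit, and we do not know whether the formula holds for binary games with every $n\ge2$. We also do not know where, between the sizes $n^{1-\varepsilon}$ and $n^{3\log n}$, the parallel tango stops being extremal.
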